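# ON ALMOST LINEARITY OF $o(p)$-DIMENSIONAL PROJECTIONS UNDER POINCARÉ AND CURVATURE CONDITIONS

Claude

*Autonomous unpublished manuscript*

Let $\mathbf x$ be a standardized $p$-dimensional random vector with density $e^{-V}$. Suppose that $\mathbf x$ satisfies a Poincaré inequality and that the Hessian of $V$ is bounded below, with constants free of $p$. The lower bound may be negative, so multimodal densities are allowed. We show that if $k/p\to0$, then for most $k$-dimensional projections $B'\mathbf x$ the regression of $b'\mathbf x$ on $B'\mathbf x$ is nearly linear in mean square, for all unit vectors $b$ at once. The same holds for $b'F(\mathbf x)$, where $F$ is any given 1-Lipschitz map. The range $k=o(p)$ cannot be extended to $k$ proportional to $p$.

If the Hessian is also bounded above, the exceptional projections have probability exponentially small in $p$. In most coordinate systems, every direction supported on a small enough fraction of the coordinates is then nearly linear.

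The proof reveals the projection one coordinate at a time and applies a version of Hall and Li's twin calculation to each conditional law. Under the same conditions, the results bound the bias of least squares and of sliced inverse regression uniformly over link functions.

*Key words and phrases.* Projections, linearity condition, dimension reduction, Poincaré inequality, log-concavity, link violation.

**1. Introduction and summary of main results.** Many methods of dimension reduction require the predictors to have linear regressions on certain projections. The projections are unknown, so one would like the requirement to hold for most of them. Let $\mathbf x$ be a random vector in $R^p$ with

$$E\mathbf x=0,\qquad \operatorname{cov}\mathbf x=I.\tag{1.1}$$

For $1\le k<p$, let $B$ be a uniformly distributed $p\times k$ matrix with orthonormal columns, independent of $\mathbf x$. Conditional expectations given a projection, and the expectation $E_{\mathbf x}$, are taken with the projection matrix fixed. Put $\mathbf n_B=E(\mathbf x|B'\mathbf x)-BB'\mathbf x$.

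Hall and Li (1993) discovered that

$$\|\mathbf n_B\|\to0\quad\text{in probability as }p\to\infty,\tag{1.2}$$

under conditions on the length of $\mathbf x$ and on the angle between two independent copies. They treated $k=1$ and outlined the case of fixed $k$. Leeb (2013) added conditional variances. Steinberger and Leeb (2018) obtained explicit bounds under moment and density conditions; these tend to zero when $k=o(\log p)$. The companion problem, the normality of $B'\mathbf x$, is studied by Diaconis and Freedman (1984), Klartag (2007), Meckes (2012) and Reeves (2017).

We ask how large $k$ may be, and how rare the exceptional $B$ are. We measure nonlinearity in the worst direction:

$$\rho(B)^2=\sup_{\|b\|=1}E_{\mathbf x}(b'\mathbf n_B)^2.$$

This is the largest eigenvalue of the covariance matrix of $\mathbf n_B$. The trace of that matrix, which corresponds to (1.2), adds up the errors in all directions. Its mean can be as large as $k^2/p$ even for independent coordinates (Section 4). More generally, for a 1-Lipschitz map $F:R^p\to R^p$ with $EF(\mathbf x)=0$, put $\Gamma_F=\operatorname{cov}(F,\mathbf x)$ and

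$$\rho_F(B)^2=\sup_{\|b\|=1}E_{\mathbf x}\{E(b'F|B'\mathbf x)-b'\Gamma_FBB'\mathbf x\}^2.\tag{1.3}$$

The identity map gives $\rho(B)$.

We assume that $\mathbf x$ has density $e^{-V}$, where $V$ may take the value $+\infty$, and that for constants $\kappa$ and $K\ge0$,

$$\operatorname{var}h(\mathbf x)\le\kappa E\|\nabla h(\mathbf x)\|^2\quad\text{for all locally Lipschitz }h,\tag{1.4}$$

$$V(x)+K\|x\|^2/2\ \text{ is convex}.\tag{1.5}$$

Theorem 3.1 states that

$$E\rho_F(B)^2\le C\varepsilon^{\alpha}\log^2(2+1/\varepsilon),\qquad \varepsilon=\frac{k+\log^2p}{p},\qquad\alpha=\frac1{1+2\kappa K},\tag{1.6}$$

where $C$ depends only on $\kappa$ and $K$. Thus $k=o(p)$ suffices. For log-concave laws $\alpha=1$ and $C$ is universal. For strongly log-concave laws the bound improves to a multiple of $k/p$, which is the best possible order. We do not know whether the logarithms in (1.6), or an exponent below 1, are needed.

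If in addition the Hessian of $V$ is bounded above, Theorem 5.1 gives

$$P\{\rho_F(B)>2(E\rho_F^2)^{1/2}+Cu\log(e/u)\}\le2e^{-cpu^2},\qquad0<u\le1.\tag{1.7}$$

Conditions (1.4) and (1.5) ask for more structure than the conditions of Hall and Li. In return, $k$ may be nearly proportional to $p$. For fixed $k$ and log-concave $\mathbf x$, our conclusion implies (1.2); see subsection 4.3.

1.1. *Consequences for data analysis.* Suppose that a response $y$ depends on $\mathbf x$ only through $B'\mathbf x$ and independent noise. If $E_{\mathbf x}h(y)^2\le1$, with the noise also averaged out, then

$$\|(I-BB')E_{\mathbf x}\{\mathbf x\,h(y)\}\|=\|E_{\mathbf x}\{\mathbf n_Bh(y)\}\|\le\rho(B).$$

Equality holds for a suitable link. So $\rho(B)$ is the largest distance from the span of $B$ that the population least squares slope of a standardized response can have [compare Li and Duan (1989)].

For sliced inverse regression [Li (1991)], let $\beta$ be a unit eigenvector of $\operatorname{cov}E(\mathbf x|y)$ with eigenvalue $\lambda>0$. Taking $h(y)=E(\beta'\mathbf x|y)/\sqrt\lambda$ shows that $\beta$ lies within $\rho(B)/\sqrt\lambda$ of the span of $B$. In both statements the link may be chosen after $B$.

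**2. General strategy.** We first treat strongly log-concave laws, because this class is preserved by conditioning on a hyperplane. We condition on $k$ random hyperplanes in turn, as in the subspace localization of Chen and Eldan (2022). Each step moves the conditional mean linearly, up to a mean squared error of order $1/p$. It then remains to control how the slopes drift from step to step.

We write $\|\cdot\|$ for the Euclidean and operator norms. For matrices, $|H|$ and $\langle H,\tilde H\rangle$ are the Hilbert–Schmidt norm and inner product. Let $A=(\theta_1,\dots,\theta_k)$ have independent $N(0,I/p)$ columns, independent of $\mathbf x$. We may take $B$ to have the same span as $A$. In this section and its appendices, $C$ and $c$ are positive constants depending only on the parameters $\Lambda$ and $v_0$ below.

Let $\mathcal S(\Lambda)$ be the class of laws that have a density $e^{-\Psi}$ on an affine subspace of $R^p$, with $\Psi(x)-\|x\|^2/(2\Lambda)$ convex. Such laws satisfy (1.4) with constant $\Lambda$, and

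$$P\{|h-Eh|>u\}\le2e^{-u^2/(2\Lambda)}\quad\text{for 1-Lipschitz }h;\tag{2.1}$$

see Brascamp and Lieb (1976) and Ledoux (2001).

Throughout this section, $\mathbf x$ has a law $\nu\in\mathcal S(\Lambda)$, not necessarily standardized, and $U:R^p\to R^p$ is 1-Lipschitz. Put $\Sigma=\operatorname{cov}\mathbf x$ and $\Gamma=\operatorname{cov}(U,\mathbf x)$. The Poincaré inequality gives

$$\|\Sigma\|,\ \|\operatorname{cov}U\|,\ \|\Gamma\|\le\Lambda,\qquad\operatorname{var}\{(U-EU)'H(\mathbf x-E\mathbf x)\}\le4\Lambda^2|H|^2.\tag{2.2}$$

We also use Bessel's inequality for random vectors:

$$|\operatorname{cov}(\xi,\zeta)|^2\le\|\operatorname{cov}\zeta\|\,E\|\xi\|^2.\tag{2.3}$$

2.1. *Parallel sections.* Let $W$ be the quadratic Wasserstein distance. Conditioning on any $j$ linear forms typically moves $\nu$ by $O(\sqrt j)$ in this distance. The proof adapts an argument of Maurey (1991).

LEMMA 2.1. (i) *Let $T:R^p\to R^j$ be linear, with $j$ less than the dimension of the support of $\nu$. Suppose $T\mathbf x$ has density $f$. Let $\nu^s$ be the law of $\mathbf x$ given $T\mathbf x=s$, and put $\psi(s)=\log\{\sup f/f(s)\}$. Then*

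$$W^2(\nu^s,\nu)\le4\Lambda\{\psi(s)+2j\},\qquad E\exp\{W^2(\nu^{T\mathbf x},\nu)/(8\Lambda)\}\le(2e)^j.$$

(ii) *If $\nu,\tilde\nu\in\mathcal S(\Lambda)$ and $d=W(\nu,\tilde\nu)$, then*

$$\|E_\nu U-E_{\tilde\nu}U\|\le d,\qquad|(\operatorname{tr}\Sigma)^{1/2}-(\operatorname{tr}\tilde\Sigma)^{1/2}|\le d,\qquad|\Gamma-\tilde\Gamma|\le2\sqrt\Lambda\,d.$$

PROOF. Let $g,\tilde g$ be bounded continuous functions on the sections over $s,\tilde s$, with $g(x)+\tilde g(\tilde x)\le\|x-\tilde x\|^2/(4\Lambda)$. Strong convexity gives

$$-2\Psi\{(x+\tilde x)/2\}\ge g(x)-\Psi(x)+\tilde g(\tilde x)-\Psi(\tilde x).$$

By the Prékopa–Leindler inequality,

$$f\{(s+\tilde s)/2\}^2\ge f(s)f(\tilde s)\int e^g\,d\nu^s\int e^{\tilde g}\,d\nu^{\tilde s}.$$

Jensen's inequality and Kantorovich duality now give $W^2(\nu^s,\nu^{\tilde s})\le4\Lambda\{\psi(s)+\psi(\tilde s)\}$.

Next integrate $f\{(s+\tilde s)/2\}\ge\{f(s)f(\tilde s)\}^{1/2}$ over $s$ and maximize over $\tilde s$. This gives $Ee^{\psi(T\mathbf x)/2}\le2^j$, and hence $E\psi(T\mathbf x)\le2j$. Since $W^2$ is convex in each argument, averaging over $\tilde s$ proves (i).

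For (ii), couple $\mathbf x$ and $\tilde{\mathbf x}$ optimally. The first two bounds are immediate. For the third, apply (2.3) to both terms of

$$\Gamma-\tilde\Gamma=\operatorname{cov}\{U(\mathbf x)-U(\tilde{\mathbf x}),\mathbf x\}+\operatorname{cov}\{U(\tilde{\mathbf x}),\mathbf x-\tilde{\mathbf x}\}.\qquad\square$$

2.2. *One direction at a time.* The next lemma is a quantitative form of (1.2) for $k=1$, without standardization. It is proved in Appendix A.

LEMMA 2.2. *Let $v=\operatorname{tr}\Sigma/p\ge v_0>0$, and let $\theta\sim N(0,I/p)$ be independent of $\mathbf x$. Then*

$$E\|E(U|\theta'\mathbf x)-EU-\Gamma\theta\,\theta'(\mathbf x-E\mathbf x)/v\|^2\le C/p.$$

The drift of the slopes is handled by the following bound, proved in Appendix B.

LEMMA 2.3. *Let $D_j$ be a $p\times p$ matrix depending only on $\mathbf x,\theta_1,\dots,\theta_{j-1}$. Suppose that $\|D_j\|\le2\Lambda$ and $E\exp\{\max_{j\le k}|D_j|^2/(32\Lambda^2)\}\le e^{3k}$. Then the matrix $\Xi=(D_1\theta_1,\dots,D_k\theta_k)$ satisfies $E\|\Xi\|^2\le Ck/p$.*

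These lemmas combine into the estimate on which the paper rests.

THEOREM 2.1. *Let $\nu\in\mathcal S(\Lambda)$ have a density on $R^p$, with $\operatorname{tr}\Sigma\ge4v_0p$. There is a function $\eta(A)$ with $E\eta^2\le Ck/p$ such that, for all $\|b\|\le1$,*

$$E_{\mathbf x}\{E(b'U|A'\mathbf x)-Eb'U\}^2\le C\|A'\Gamma'b\|^2+\eta(A)^2.$$

PROOF. The left side never exceeds $\Lambda$. We may therefore assume $3k\le v_0p/(32\Lambda)$. We may also take $\eta^2=\Lambda$ outside the event $\Omega=\{\max_j\|\theta_j\|\le2\}$, since $P(\Omega^c)\le ke^{-p/2}$.

Let $\nu_j\in\mathcal S(\Lambda)$ be the law of $\mathbf x$ given $\theta_1'\mathbf x,\dots,\theta_j'\mathbf x$. Under $\nu_j$, let $m_j$ and $u_j$ be the means of $\mathbf x$ and $U$, and let $\Gamma_j$ and $v_j$ be the analogues of $\Gamma$ and $v$. Put $d_j=W(\nu_j,\nu)$ and $d=\max_{j\le k}d_j$. By Lemma 2.1(i),

$$Ee^{d^2/(8\Lambda)}\le\sum_{j=0}^k(2e)^j\le e^{3k}.\tag{2.4}$$

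Let $I_j$ be the indicator of $\max_{i<j}d_i^2\le v_0p$. If $I_j=1$, then $v_{j-1}\ge v_0$ by Lemma 2.1(ii). Define

$$\xi_j=I_j\,\theta_j'(\mathbf x-m_{j-1})/v_{j-1},\qquad r_j=I_j(u_j-u_{j-1})-\Gamma_{j-1}\theta_j\xi_j,\qquad D_j=\Gamma_{j-1}-\Gamma.$$

Then

$$u_k-u_0=\sum_j\Gamma\theta_j\xi_j+\sum_jD_j\theta_j\xi_j+\sum_jr_j+r_*,\tag{2.5}$$

where $\|r_*\|\le2d\,1\{d^2>v_0p\}$.

For fixed $A$, both $(\xi_j)$ and $(r_j)$ are martingale difference sequences. On $\Omega$, the conditional variance of $\xi_j$ is at most $4\Lambda/v_0^2$. After multiplication by $b'$, the first two sums in (2.5) therefore have mean squares at most $C\|A'\Gamma'b\|^2$ and $CE_{\mathbf x}\|\Xi\|^2$. We have $\|D_j\|\le2\Lambda$ and $|D_j|^2\le4\Lambda d^2$. So (2.4) and Lemma 2.3 give $E\|\Xi\|^2\le Ck/p$.

Given the first $j-1$ directions and observations, $\mathbf x$ has law $\nu_{j-1}$ and is independent of $\theta_j$. Lemma 2.2 gives $E\|r_j\|^2\le C/p$. By orthogonality, $E\|\sum r_j\|^2\le Ck/p$. Finally, (2.4) gives

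$$E\|r_*\|^2\le Ce^{3k-v_0p/(16\Lambda)}\le C/p.$$

On $\Omega$, take $\eta^2=CE_{\mathbf x}(\|\Xi\|^2+\|\sum r_j\|^2+\|r_*\|^2)$. $\square$

**3. Poincaré and curvature conditions on x.** We now assume (1.1), (1.4) and (1.5). Constants depend only on $\kappa$ and $K$.

Given a noisy copy of itself, $\mathbf x$ is strongly log-concave. This is the device behind Eldan's (2013) stochastic localization; Arnese and Lacker (2026) use it in a related study of coordinate marginals. The noisy copy reveals a fixed share of the variance, which we cannot afford to lose. We recover that share by iterating the associated Markov operator. A similar splitting of a covariance along Markov iterates of a Lipschitz map appears, for log-concave laws, in arXiv:2612.43060.

3.1. *A noisy copy of* $\mathbf x$. Put

$$t=2K+1/\kappa,\qquad\Lambda=\frac1{t-K},\qquad r=\frac{\kappa t}{1+\kappa t},\qquad\ell=t\Lambda.$$

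We have $\log\ell\le\kappa K/(1+\kappa K)$ and $\log(1/r)\ge1/(2+2\kappa K)$. Hence

$$1\le\ell\le r^{-2\kappa K}.\tag{3.1}$$

Let $\mathbf w=\mathbf x+t^{-1/2}\mathbf z$, with $\mathbf z$ an independent standard normal vector. By (1.5), the law of $\mathbf x$ given $\mathbf w$ belongs to $\mathcal S(\Lambda)$. Define $Qh=E\{h(\mathbf x)|\mathbf w\}$ and $Sh=E(Qh|\mathbf x)$. These operators act on vector functions coordinatewise. Part (i) below is the contraction of the proximal sampler due to Chen, Chewi, Salim and Wibisono (2022).

LEMMA 3.1. *Let $U:R^p\to R^p$ be 1-Lipschitz and put $\Gamma(\mathbf w)=\operatorname{cov}(U,\mathbf x|\mathbf w)$. Then:*

(i) $\operatorname{var}Qh\le r\operatorname{var}h$ *and* $\operatorname{var}Sh\le r^2\operatorname{var}h$;

(ii) $SU$ *is $\ell$-Lipschitz*;

(iii) $\operatorname{var}\langle H,\Gamma(\mathbf w)\rangle\le C|H|^2$;

(iv) $P\{\operatorname{tr}\operatorname{cov}(\mathbf x|\mathbf w)<(1-r)p/2\}\le C/p$.

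PROOF. For bounded $g$, let $Q^*g=E\{g(\mathbf w)|\mathbf x\}$. Its gradient is $\sqrt t\,E\{\mathbf zg(\mathbf w)|\mathbf x\}$. By (2.3) and (1.4),

$$\operatorname{var}Q^*g\le\kappa t\,E\operatorname{var}(g|\mathbf x)=\kappa t(\operatorname{var}g-\operatorname{var}Q^*g).$$

So $Q^*$ and its adjoint $Q$ have norm at most $\sqrt r$ on centered functions. This proves (i).

The Jacobian of $QU$ is $t\Gamma(\mathbf w)$, of norm at most $\ell$. Convolution preserves Lipschitz bounds, which proves (ii).

The derivative of $\langle H,\Gamma(\mathbf w)\rangle$ along a unit vector $a$ is

$$t\operatorname{cov}\{(U-QU)'H(\mathbf x-Q\mathbf x),\,a'\mathbf x\,|\,\mathbf w\}.$$

By (2.2) this is at most $2t\Lambda^{3/2}|H|$ in absolute value. As an independent sum, $\mathbf w$ satisfies (1.4) with constant $\kappa+1/t$. This proves (iii).

The trace in (iv) has mean at least $(1-r)p$ by (i), and variance at most $Cp$ by (iii). Chebyshev's inequality completes the proof. $\square$

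The slope $\Gamma(\mathbf w)$ is random. The next lemma, proved in Appendix B, shows that a random projection sees little of its fluctuation.

LEMMA 3.2. *Let $D$ be a centered random $p\times p$ matrix, independent of $A$. Suppose that $\|D\|\le1$ and $\operatorname{var}\langle H,D\rangle\le|H|^2$ for all $H$. Then $E\|E(DAA'D'|A)\|\le C\varepsilon$, with $\varepsilon$ as in* (1.6).

3.2. *Convergence in mean square.*

THEOREM 3.1. *Assume* (1.1), (1.4) *and* (1.5). *For every centered 1-Lipschitz $F:R^p\to R^p$ and every $1\le k<p$,*

$$E\rho_F(B)^2\le C(\kappa,K)\,\varepsilon^{1/(1+2\kappa K)}\log^2(2+1/\varepsilon),\qquad\varepsilon=(k+\log^2p)/p.$$

*If the law of $\mathbf x$ belongs to $\mathcal S(\Lambda_0)$, then $E\rho_F(B)^2\le C(\Lambda_0)\,k/p$.*

PROOF. Define

$$\sigma_F^2=\sup\big[E_{\mathbf x}\{E(b'F|A'\mathbf x)\}^2:\ \|b\|\le1,\ A'\Gamma_F'b=0\big].$$

We have $\|\Gamma_F\|\le\sqrt\kappa$. The map $F_0(x)=F(x)-\Gamma_Fx$ is therefore $(1+\sqrt\kappa)$-Lipschitz, and it is uncorrelated with $\mathbf x$. Since

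$$F-\Gamma_FBB'\mathbf x=F_0+\Gamma_F(I-BB')\mathbf x,$$

we have $\rho_F\le\sigma_{F_0}+\sqrt\kappa\,\sigma_{\rm id}$. It is thus enough to bound $E\sigma_F^2$ for every centered 1-Lipschitz $F$. The last assertion now follows from Theorem 2.1 with $v_0=1/4$ and $\kappa=\Lambda_0$.

In general, fix $N\ge1$ and put $U=\sum_{n<N}S^nF$. By Lemma 3.1(ii), $U$ is $M$-Lipschitz with $M=N\ell^N$. For square integrable $g(\mathbf x)$,

$$E\operatorname{cov}(U,g|\mathbf w)=\operatorname{cov}(U-SU,g)=\operatorname{cov}(F-S^NF,g).\tag{3.2}$$

Lemma 3.1(i) gives $\|\operatorname{cov}S^NF\|\le\kappa r^{2N}$. Put $\Gamma(\mathbf w)=\operatorname{cov}(U,\mathbf x|\mathbf w)$. Taking linear functions $g$ in (3.2), we get

$$\|E\Gamma(\mathbf w)-\Gamma_F\|\le\sqrt\kappa\,r^N.\tag{3.3}$$

Now fix $A$ and let $g$ range over the functions of $A'\mathbf x$ with variance at most 1. From (3.2) and the Cauchy–Schwarz inequality,

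$$E_{\mathbf x}\{E(b'F|A'\mathbf x)\}^2\le2\kappa r^{2N}+2E_{\mathbf w}\operatorname{var}\{E(b'U|\mathbf w,A'\mathbf x)\,|\,\mathbf w\}.$$

Apply Theorem 2.1 to $U/M$ and the law of $\mathbf x$ given $\mathbf w$, with $v_0=(1-r)/8$. On the exceptional event of Lemma 3.1(iv), take $\eta^2=\Lambda$. The last expectation is then at most

$$CE_{\mathbf w}\|A'\Gamma(\mathbf w)'b\|^2+M^2E_{\mathbf w}\eta(A,\mathbf w)^2,\qquad\text{where }E\eta^2\le Ck/p.$$

Put $D=\Gamma(\mathbf w)-E\Gamma(\mathbf w)$. If $A'\Gamma_F'b=0$, then (3.3) gives

$$E_{\mathbf w}\|A'\Gamma(\mathbf w)'b\|^2\le\kappa r^{2N}\|A\|^2+\|E_{\mathbf w}DAA'D'\|.$$

The right side is free of $b$, and $E\|A\|^2\le C$. By (2.2) and Lemma 3.1(iii), Lemma 3.2 applies to $D/(CM)$. Hence

$$E\sigma_F^2\le C(r^{2N}+N^2\ell^{2N}\varepsilon).$$

If $\varepsilon\ge1$, the theorem follows from $\rho_F^2\le\kappa$. Otherwise let $N$ be the least positive integer with $r^{2N}\le\varepsilon^\alpha$. Then $N\le C\log(2+1/\varepsilon)$. By (3.1), $\ell^{2N}\le C\varepsilon^{-2\kappa K\alpha}=C\varepsilon^{\alpha-1}$. The theorem follows. $\square$

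**4. Discussion.** We give examples, show that the range of $k$ is sharp, and compare $\rho$ with the criterion (1.2).

4.1. *Conditions* (1.4) *and* (1.5). Both conditions are preserved by rotations and by joining independent blocks.

EXAMPLE 4.1. Bizeul, Klartag and Lehec (2026, Theorem 1.1), using a criterion of Song and Zhang, prove that every log-concave law satisfying (1.1) obeys (1.4) with a universal $\kappa$. So (1.6) holds for all such laws with $\alpha=1$ and a universal $C$. This includes the uniform law on any standardized convex body. We use their theorem only for this statement.

EXAMPLE 4.2. Let the coordinates be independent copies of a fixed standardized finite mixture of normal laws with a common variance. This one-dimensional law has a finite Poincaré constant, and its log density has a bounded second derivative. So (1.4), (1.5) and condition (5.1) below hold with constants free of $p$. The density may have exponentially many modes.

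4.2. *The range of $k$.*

LEMMA 4.1. *Assume* (1.1) *and* (1.4). *Let the coordinates be independent with common third moment $\gamma$, and put $c_0=\gamma^2(p-k)^2/\{4\kappa(p+2)^2\}$. Then*

$$\{E\rho(B)\}^2\ge c_0\,k/p,\qquad E\|\mathbf n_B\|^2\ge c_0\,k^2/p.$$

PROOF. Put $\Pi=BB'$. For symmetric $H$,

$$\operatorname{cov}(x_j,\mathbf x'H\mathbf x)=\gamma H_{jj},\qquad\operatorname{var}(\mathbf x'H\mathbf x)\le4\kappa|H|^2.$$

Therefore, for any $a\in R^p$ and any nonzero symmetric $H=\Pi H\Pi$,

$$\{E_{\mathbf x}(a'\mathbf n_B)^2\}^{1/2}\ge\frac{|\gamma|}{2\sqrt\kappa\,|H|}\sum_{i,j}a_i(I-\Pi)_{ij}H_{jj}.$$

For the first claim take $a=(1,\dots,1)'/\sqrt p$ and $H=\Pi$, so that $|H|=\sqrt k$. For the second take $a$ to be the $i$th coordinate vector and $H=\Pi aa'\Pi$, so that $|H|=\Pi_{ii}$.

In both cases the terms with $i\ne j$ have mean zero, by invariance under sign changes of coordinates. The diagonal terms are evaluated from

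$$E\,\Pi_{ii}(1-\Pi_{ii})=\frac kp\cdot\frac{p-k}{p+2}.$$

This gives the first claim. Squaring and summing over $i$ gives the second. $\square$

Since $\rho\le1$, it follows that $\rho(B)$ does not tend to zero in probability if $\gamma\ne0$ is fixed and $k/p$ has a limit in $(0,1)$. Skewed, strongly log-concave coordinates show that the order $k/p$ in Theorem 3.1 is attained for $k\le p/2$.

4.3. *Fixed $k$.* Let $\mathbf x$ be log-concave and $k$ fixed. Then (1.2) holds along any nonrandom sequence $B=B_p$ with $\rho(B)\to0$.

To see this, recall that the standardized log-concave laws in a fixed dimension form a weakly compact family. Along a convergent sequence, the densities have a common exponential bound and converge off the boundary of the limiting support [see Cule and Samworth (2010)].

Pass to a subsequence on which $B'\mathbf x$ converges in law, and fix $s$ interior to the limiting support. Let $b_p\perp B$ be a unit vector in the direction of the value of $\mathbf n_B$ at $s$. On a further subsequence, $(B'\mathbf x,b_p'\mathbf x)$ converges in law. The limiting regression function is continuous at $s$. It vanishes almost everywhere because $\rho(B)\to0$. Dominated convergence then gives $E(b_p'\mathbf x|B'\mathbf x=s)\to0$. Thus $\|\mathbf n_B\|\to0$ at every such $s$, and Scheffé's lemma gives (1.2).

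**5. Extension to all sparse directions.** Suppose in addition that

$$V\text{ is twice continuously differentiable on }R^p,\qquad\nabla^2V\le LI.\tag{5.1}$$

Constants may now depend on $L$. The following continuity property is proved in Appendix C.

LEMMA 5.1. *Assume* (1.1), (1.4), (1.5) *and* (5.1). *If $R$ is orthogonal and $|R-I|\le u\le1$, then $|\rho_F(R'B)-\rho_F(B)|\le Cu\log(e/u)$ for every $B$.*

THEOREM 5.1. *Under the same conditions,* (1.7) *holds for every centered 1-Lipschitz $F$ and every $1\le k<p$.*

PROOF. Write $B=OB_0$, with $B_0$ fixed and $O$ uniform on $SO(p)$. The set of $O$ with $\rho_F(B)\le2(E\rho_F^2)^{1/2}$ has probability at least $3/4$. In the Hilbert–Schmidt metric, the $u$-neighborhood of any set of probability at least $1/2$ has probability at least $1-2e^{-cpu^2}$ [Gromov and Milman (1983)]. Apply Lemma 5.1. $\square$

COROLLARY 5.1. *Under the same conditions, fix $F$ and $\delta>0$. There are $c_1>0$ and $p_0$, depending only on $\delta,\kappa,K,L$, such that the following holds for $p\ge p_0$. With probability at least $1-e^{-c_1p}$, a uniformly random orthonormal basis satisfies:*

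(i) $\rho_F(B)\le\delta$ *for every $B$ formed from at most $c_1p$ basis vectors*;

(ii) $\rho_F(\beta)\le\delta$ *for every unit vector $\beta$ that is a combination of at most $c_1p$ basis vectors.*

PROOF. Choose $u$ so that the term $Cu\log(e/u)$, in both Lemma 5.1 and (1.7), is at most $\delta/3$. By Theorem 3.1, $2(E\rho_F^2)^{1/2}\le\delta/3$ for all $k\le c_1p$, provided $c_1$ is small and $p$ is large.

There are at most $(e/c_1)^{c_1p}$ sets of indices. The unit sphere of coefficients on each set has a $u/2$-net of size at most $(6/u)^{c_1p}$. Apply (1.7) to each set and each net point. For small $c_1$, the total failure probability is at most $e^{-c_1p}$.

Two unit vectors at distance at most $u/2$ differ by a plane rotation with $|R-I|\le u$. Lemma 5.1 therefore extends the bound from the nets to the spheres. $\square$

In particular, most subspaces of dimension $\lfloor c_1p\rfloor$ contain no direction with $\rho(\beta)>\delta$.

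## APPENDIX A

**Proof of Lemma 2.2.** Center $\mathbf x$ and $U$. We may assume that $p$ is large, since the left side is at most $Cp$. Let $\phi_\tau$ be the $N(0,\tau)$ density, and let $f_\theta$ be the density of $\theta'\mathbf x$. Put

$$\phi=\phi_v,\qquad\chi(\tau)=s\phi_\tau(s)/\tau,\qquad h_\theta(s)=f_\theta(s)E(U|\theta'\mathbf x=s),\qquad\omega=(1+s^2)^3\phi(s)^2.$$

We first show that for almost all $|s|\le\log p$,

$$E\{f_\theta(s)-\phi(s)\}^2+E\|h_\theta(s)-\chi(v)\Gamma\theta\|^2\le C\omega/p.\tag{A.1}$$

We use Hall and Li's idea of writing a square as an integral over two copies, in the Gaussian form also used by Reeves (2017).

*The Gram matrix.* Let $\mathbf x_1,\mathbf x_2$ be independent copies of $\mathbf x$. Put $U_i=U(\mathbf x_i)$ and $G=(\mathbf x_i'\mathbf x_j/p)_{i,j\le2}$. Write

$$a_1=G_{11}-v,\qquad a_2=G_{22}-v,\qquad a_3=G_{12},\qquad a=|a_1|+|a_2|+|a_3|.$$

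Each $a_i$ has mean zero. Apply (2.1) to $\|\mathbf x_i\|$ and, given $\mathbf x_2$, to $\mathbf x_1'\mathbf x_2/\|\mathbf x_2\|$. This yields

$$Ea^j\le C_jp^{-j/2},\qquad P\{a>p^{-1/4}\}\le Ce^{-c\sqrt p}.\tag{A.2}$$

At least $v_0p/(2\Lambda)\ge10$ eigenvalues of $\Sigma$ exceed $v_0/2$. The span of their eigenvectors contains a nine-dimensional subspace orthogonal to any given vector. The projection of $\mathbf x$ on that subspace has density at most $C$, because standardized log-concave densities in a fixed dimension are uniformly bounded [Lovász and Vempala (2007)]. So the distance of $\mathbf x$ from any fixed line through the origin has a bounded moment of order $-8$. Hence

$$EG_{11}^{-4}+E(\det G)^{-2}\le Cp^4.\tag{A.3}$$

*The twin calculation.* Let $q(G)$ be the $N(0,G)$ density at $(s,s)$. The two terms of (A.1) are at most

$$Eq(G)-2\phi(s)E\phi_{G_{11}}(s)+\phi(s)^2\tag{A.4}$$

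and

$$E\{U_1'U_2\,q(G)\}-\frac2p\chi(v)E\{\chi(G_{11})U_1'\Gamma\mathbf x_1\}+\frac1p\chi(v)^2|\Gamma|^2.\tag{A.5}$$

To justify this, first convolve $f_\theta$ and $h_\theta$ with $\phi_\tau$. Expand the squares and integrate over $\theta$, using

$$E_\theta\{\theta\,\phi_\tau(s-\theta'x)\}=\chi(\|x\|^2/p+\tau)\,x/p.$$

This gives (A.4) and (A.5) exactly, with $G+\tau I$ in place of $G$. Now let $\tau\to0$. Fatou's lemma applies on the left. Dominated convergence applies on the right, by (A.3).

Expand $q$ about $vI$ to second order in $a_1,a_2,a_3$. When $a\le p^{-1/4}$, its derivatives up to order three are $O(\omega)$, because $s^2p^{-1/4}$ is bounded. On the complementary event, use $q\le(\det G)^{-1/2}$, (A.2), (A.3) and the Cauchy–Schwarz inequality. That event contributes at most $Cp^2e^{-c\sqrt p}$ to the mean square of the remainder. This is negligible, since $\phi(s)\ge ce^{-C\log^2p}$. The remainder therefore has root mean square $O(\omega p^{-3/2})$.

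In the same way, $\phi(s)\phi_{G_{11}}(s)$ and $\chi(v)\chi(G_{11})$ have linear expansions in $a_1$. Their coefficients are $O(\omega)$, and their remainders have root mean square $O(\omega/p)$. It follows that (A.4) is $O(\omega/p)$.

Consider the first term of (A.5). We have $E(U_1'U_2)^2=|\operatorname{cov}U|^2\le\Lambda^2p$, so the Taylor remainder contributes $O(\omega/p)$. The monomials $1,a_1,a_2,a_1^2,a_2^2$ contribute nothing, since $EU=0$. The coefficient of $a_3$ is $\chi(v)^2$, and $E(U_1'U_2a_3)=|\Gamma|^2/p$. For the other monomials, (2.2), (2.3) and $|\Gamma|^2\le\Lambda^2p$ give

$$\begin{aligned}
E(U_1'U_2a_1a_2)&=\|Ea_1U_1\|^2\le C/p,\\
|E(U_1'U_2a_ia_3)|&=|\operatorname{cov}(a_1,U_1'\Gamma\mathbf x_1)|/p\le C/p,\qquad i=1,2,\\
E(U_1'U_2a_3^2)&=p^{-2}\sum_l|E\,U^{(l)}\mathbf x\mathbf x'|^2\le4\Lambda^2p^{-2}E\|U\|^2\le C/p.
\end{aligned}$$

Here $U^{(l)}$ is the $l$th coordinate of $U$. So the first term of (A.5) equals $\chi(v)^2|\Gamma|^2/p+O(\omega/p)$.

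For the second term, note that $EU'\Gamma\mathbf x=|\Gamma|^2$ and $E(U'\Gamma\mathbf x/p)^2\le C$. With the covariance bound just obtained, this shows that the second term equals $-2\chi(v)^2|\Gamma|^2/p+O(\omega/p)$. The leading terms cancel, and (A.1) follows.

*Dividing by the density.* Put $n_\theta(s)=E(U|\theta'\mathbf x=s)-\Gamma\theta s/v$. Call $\theta$ good if $\|\theta\|\le2$ and $\theta'\Sigma\theta\ge v_0/2$. We claim that for good $\theta$,

$$f_\theta\|n_\theta\|^2\le\frac C\phi\big\{\|h_\theta-\chi(v)\Gamma\theta\|^2+(1+s^2)(f_\theta-\phi)^2\big\}.\tag{A.6}$$

Where $f_\theta\ge\phi/2$, this follows from the identity

$$f_\theta n_\theta=h_\theta-\chi(v)\Gamma\theta-(f_\theta-\phi)\Gamma\theta s/v.$$

For the other case, choose a constant $C_1$ that exceeds $e\sup\phi$ and also exceeds $\sup f_\theta$ for all good $\theta$. Lemma 2.1 gives

$$\|n_\theta\|^2\le C\{1+s^2+\log(C_1/f_\theta)\}.$$

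The function $u\log(C_1/u)$ increases on $(0,C_1/e)$. So where $f_\theta<\phi/2$,

$$f_\theta\|n_\theta\|^2\le C(1+s^2)\phi\le4C(1+s^2)(f_\theta-\phi)^2/\phi.$$

This proves (A.6).

By (A.1) and (A.6), the event that $\theta$ is good and $|\theta'\mathbf x|\le\log p$ contributes at most $C/p$ to $E\|n_\theta(\theta'\mathbf x)\|^2$. By Gaussian concentration and (2.1), its complement has probability at most $Ce^{-c\log^2p}$. Since $E\|n_\theta(\theta'\mathbf x)\|^4\le Cp^2$, the complement also contributes at most $C/p$. $\square$

## APPENDIX B

**Proofs of the matrix bounds.**

PROOF OF LEMMA 2.3. Fix a unit vector $a\in R^k$. Put $J=\sum a_j^2D_jD_j'$ and $\lambda=p/(256\Lambda^2)$. For fixed $z\in R^p$, integration over $\theta_k,\dots,\theta_1$ in turn gives

$$E\exp\{2\sqrt{2\lambda}\,z'\Xi a-4\lambda z'Jz/p\}=1.$$

Now let $\mathbf z$ be an independent standard normal vector. By the Cauchy–Schwarz inequality,

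$$Ee^{\lambda\|\Xi a\|^2}=Ee^{\sqrt{2\lambda}\,\mathbf z'\Xi a}\le\big(Ee^{4\lambda\mathbf z'J\mathbf z/p}\big)^{1/2}\le\big(Ee^{8\lambda\operatorname{tr}J/p}\big)^{1/2}\le e^{3k/2}.$$

The second inequality uses $8\lambda\|J\|/p\le1/8$. The third uses $\operatorname{tr}J\le\max_j|D_j|^2$.

A $1/2$-net of the unit sphere of $R^k$ can be chosen with at most $5^k$ points, and $\|\Xi\|\le2\max\|\Xi a\|$ over the net. Jensen's inequality gives $E\|\Xi\|^2\le4k(\log5+3/2)/\lambda$. $\square$

PROOF OF LEMMA 3.2. We use two published inequalities. First, a centered Gaussian $d_1\times d_2$ matrix $Z$ satisfies

$$P\{\|Z\|>u\}\le(d_1+d_2)e^{-u^2/(2\sigma^2)},\qquad\sigma^2=\max(\|EZZ'\|,\|EZ'Z\|)$$

[Tropp (2012)]. Second, independent positive semidefinite $p\times p$ matrices $T_j$, with $p\ge2$, satisfy

$$E\Big\|\sum T_j\Big\|\le2\Big\|\sum ET_j\Big\|+C\log p\;E\max_j\|T_j\|$$

[Tropp (2016)].

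Write $D=\sum_{l\le m}\zeta_lH_l$, where $m\le p^2$, the random variables $\zeta_l$ are orthonormal and the matrices $H_l$ are fixed. Put $Z_j=(H_1\theta_j,\dots,H_m\theta_j)$ and $T_j=Z_jZ_j'$. Then $E(DAA'D'|A)=\sum_jT_j$. Moreover,

$$\|ET_j\|=\frac{\|EDD'\|}p\le\frac1p,\qquad\|EZ_j'Z_j\|=\frac1p\sup_{|H|=1}\sum_l\langle H,H_l\rangle^2\le\frac1p.$$

The first inequality and a union bound give $E\max_j\|T_j\|\le C(\log p)/p$. The second inequality completes the proof. $\square$

## APPENDIX C

**Proof of Lemma 5.1.** Let $f$ and $\tilde f$ be the densities of $\mathbf x$ and $R\mathbf x$. The gradient of $V$ is Lipschitz, and integration by parts gives $E\nabla V(\mathbf x)\mathbf x'=I$. The squared Hellinger distance is at most the relative entropy. So by (5.1),

$$\int(f^{1/2}-\tilde f^{1/2})^2\le E\{V(R'\mathbf x)-V(\mathbf x)\}\le\operatorname{tr}(R-I)+\tfrac12L|R-I|^2\le\tfrac12Lu^2.\tag{C.1}$$

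Fix a unit vector $b$ and put $h_B(x)=b'\{F(x)-\Gamma_FBB'x\}$. Then

$$h_B(R\mathbf x)-h_{R'B}(\mathbf x)=b'\{F(R\mathbf x)-F(\mathbf x)\}-b'\Gamma_F(I-R')BB'R\mathbf x.$$

This has root mean square at most $(1+\sqrt\kappa)u$. Also $(R'B)'\mathbf x=B'R\mathbf x$. It is therefore enough to compare the root mean squares of $E(h_B|B'x)$ under $f$ and under $\tilde f$.

Both laws satisfy (1.4). The function $h_B$ is $C$-Lipschitz and has a bounded mean under each. It therefore has exponential tails under each [Gromov and Milman (1983)]. Truncating it at $\pm T$, with $T=C\log(e/u)$, changes each root mean square by at most $u$. Let $g(s)$ and $\tilde g(s)$ be the two conditional means of the truncated function given $B'x=s$.

Let $\|\cdot\|_s$ be the Lebesgue $L^2$ norm on the section $\{B'x=s\}$. Put

$$m=\|f^{1/2}\|_s,\qquad\tilde m=\|\tilde f^{1/2}\|_s,\qquad\Delta=\|f^{1/2}-\tilde f^{1/2}\|_s.$$

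Then $m^2$ and $\tilde m^2$ are the two marginal densities at $s$. We have $|m-\tilde m|\le\Delta$ and

$$\tilde m\,|g-\tilde g|\le2T\tilde m\,\|f^{1/2}/m-\tilde f^{1/2}/\tilde m\|_s\le4T\Delta.$$

Hence $|gm-\tilde g\tilde m|\le5T\Delta$. The root mean squares to be compared are the $L^2(ds)$ norms of $gm$ and $\tilde g\tilde m$. By (C.1), they differ by at most $CTu$. All these bounds are uniform in $b$, which proves the lemma. $\square$
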